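\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\tU}{\tilde U}
\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vx}{{\bf x}}
\newcommand{\vz}{{\bf z}}

\begin{document}
\title{A Gaussian Bump and One Completed Square:\\
A Short Derivation of the Linearized Tracking Dynamics
of a Continuous Attractor Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuous attractor neural network represents a stimulus by the position
of a bump of activity. For a network on the line with Gaussian interactions
and divisive normalization, Fung, Wong and Wu found the motion modes of the
bump. After linearizing the recurrent input, they also found master equations
for its shape and velocity. We give a short proof of both results, for all
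modes and for every inhibition strength below the critical value.
Completing one square shows that the linearized excitation is a Gaussian
average. Applying this average to an exponential gives the whole interaction
matrix, with its eigenvalues and eigenfunctions. The velocity equation, for
states and inputs of sufficient regularity and decay, is the first moment of
the dynamics. We recover the maximum trackable speed and the logarithmic
reaction time of the one-mode model, and we extend the mode analysis to the
plane, where one eigenvalue formula needs correction. A separate argument
shows that, for the noise-free nonlinear network started from a bump and
driven by a Gaussian stimulus, the maximum speed is asymptotically
$\sqrt3/2$ times the one-mode value as the stimulus becomes weak.
\end{abstract}

\section{Introduction}

Many quantities represented in the brain, such as orientation and head
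direction, vary continuously. A recurrent network with translationally
invariant interactions can store such a quantity as the position of a
localized bump, and a weak input is enough to move the bump. Networks of this
kind are called continuous attractor neural networks (CANNs); see, e.g.,
\citet{Amari77}, \citet{BenYishai95}, \citet{Zhang96} and \citet{Wu08}.

\citet{FWW}, hereafter FWW, analyzed a solvable CANN in the basis of the
quantum harmonic oscillator (see also \citealp{Fung08}). Their main result is
not labeled as a theorem, but they identify its two parts. The first is the
decomposition of the dynamics into motion modes, of which only the positional
shift does not decay. The second is a perturbative method, given by master
equations for the modes and the bump velocity. We state these as
Theorems~\ref{th:modes} and~\ref{th:master}. Their predictions for tracking
form Theorem~\ref{th:track}.

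FWW work with one pair of basis functions at a time. They reach a matrix
element through Rodrigues' formula, repeated integration by parts and a
contour integral. For the velocity they evaluate a second contour integral,
add up infinitely many mode equations, and collapse a double series by a
binomial identity. Later studies use the same basis, with explicit matrices
\citep{Fung09}, with recurrences for the coefficients \citep{FungAmari15}, or
with the first few modes only \citep{Li24,Emina26}. We know of no earlier
derivation of the complete result that is shorter than that of FWW.

In this study:
1) we obtain all matrix elements and eigenfunctions at once, by applying the
interaction to a single exponential;
2) we obtain the velocity equation without using the matrix or the mode
equations; and
3) we determine how the one-mode tracking formula differs from the weak input
limit of the noise-free nonlinear network.
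The third item is an addition, and the proof of the FWW results does not
depend on it.

The tools are classical. The Gaussian average below is a rescaled Mehler, or
Ornstein--Uhlenbeck, operator \citep{Janson97}; \citet{Abbe10} use the related
action of Gaussian convolution on Hermite polynomials in information theory.
The generating function is a coherent state of the oscillator
\citep{Glauber63}, and it also underlies the contour integrals of FWW. The
third item uses projection on the adjoint null vector, which is standard for
neural fields (see, e.g., \citealp{Kilpatrick13}), and a modulation argument
of the kind used for solitary waves \citep{Weinstein85}.

Section~2 describes the network and its modes. Section~3 treats tracking in
the one-mode model, and Section~4 includes all modes. Section~5 concerns the
two-dimensional network, and Section~6 concludes. Appendices~A--C prove
Theorems~\ref{th:modes} and~\ref{th:master}, and Appendices~D and~E contain the
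remaining proofs.

\section{Intrinsic Dynamics of the Network}

The synaptic input $U(x,t)$ to neurons with preferred stimulus
$x\in\mathbb R$ obeys
\begin{equation}
\tau\partial_tU=I+\cN(U)-U,\qquad
\cN(U)=\frac{\rho\,J*U^2}{1+k\rho\|U\|^2},\qquad
J(x)=\frac{A\,e^{-x^2/2a^2}}{\sqrt{2\pi}\,a}.
\label{dyn}
\end{equation}
Here $I$ is the external input, $*$ is convolution, and $\|\cdot\|$ and
$\ip{\cdot}{\cdot}$ refer to $L^2(dx)$. The constants $\tau,\rho,A,a$ are
positive. Throughout, the inhibition satisfies
$0<k<k_c=A^2\rho/(8\sqrt{2\pi}a)$, and we put
\[
\mu=\sqrt{1-k/k_c},\qquad \xi=\frac{x-z}{a}.
\]
The bump at position $z$, its height and its norm are
\[
\tU(x|z)=U_0e^{-\xi^2/4},\qquad
U_0=\frac{(1+\mu)A}{4\sqrt\pi\,ak},\qquad
C=\|\tU\|=U_0\sqrt{(2\pi)^{1/2}a}.
\]
Distortions are expanded in the orthonormal basis
\[
v_n(x|z)=\frac{e^{-\xi^2/4}H_n(\xi/\sqrt2)}{\sqrt{(2\pi)^{1/2}a\,n!\,2^n}},
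\qquad n=0,1,\ldots,
\]
where $H_n$ is the Hermite polynomial. In particular $\tU=Cv_0$,
$v_1=\xi v_0$ and $\partial_z\tU=Cv_1/2a$. The interaction operator $F$ is the
derivative of $\cN$ at $\tU(\cdot|z)$, and $F_{mn}=\ip{v_m}{Fv_n}$.

\begin{theorem}[Motion modes]\label{th:modes}
Every bump $\tU(\cdot|z)$ is stationary when $I=0$, and the following hold.
\begin{enumerate}
\item[(i)] The nonzero matrix elements are $F_{00}=1-\mu$ and
\begin{equation}
F_{m,m+2r}=\sqrt{\frac{(m+2r)!}{m!}}\,\frac{(-1)^r}{2^{m+3r-1}\,r!},
\qquad m,r\ge0,\quad (m,r)\ne(0,0).
\label{matrix}
\end{equation}
\item[(ii)] The nonzero spectrum of $F$ on $L^2$, listed with algebraic
multiplicity, is
\[
\lambda_0=1-\mu,\qquad \lambda_n=2^{1-n}\quad(n\ge1).
\]
\item[(iii)] Let
$w_n=\sum_{0\le r\le n/2}\sqrt{n!/(n-2r)!}\;v_{n-2r}/(6^r\,r!)$.
A right eigenfunction for $\lambda_n$ is
\[
u^R_n=\begin{cases}
w_n,& n=0\text{ or }n\text{ odd},\\
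(\lambda_0-\lambda_n)w_n+(1+\mu)\ip{w_n}{v_0}v_0,& n\ge2\text{ even}.
\end{cases}
\]
\item[(iv)] For fixed $z$, every $L^2$ solution of $\tau\partial_tu=(F-1)u$
converges to a multiple of the positional shift $v_1$. The error is
$O(e^{-\gamma t/\tau})$ for every $\gamma<\min(\mu,1/2)$.
\end{enumerate}
\end{theorem}

Up to normalization, the first four eigenfunctions are
\[
v_0,\qquad v_1,\qquad v_0/\sqrt2+(1-2\mu)v_2,\qquad v_1+\sqrt6\,v_3.
\]
These are the height, position, width and skewness modes listed by FWW.

The theorem comes from two formulas (see Appendix~B). First, $F$ is an
excitatory part minus an inhibitory part of rank one:
\begin{equation}
Fu=Ku-(1+\mu)\ip{u}{v_0}v_0,\qquad Ku=(1-\mu)\rho\,J*(\tU u).
\label{split}
\end{equation}
Second, if a distortion is written as $u=v_0f(\xi)$, then
\begin{equation}
K(v_0f)=2v_0\;\mathbb E\,f\!\left(\frac\xi2+\frac{Y}{\sqrt2}\right),
\qquad Y\text{ standard normal}.
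\label{key}
\end{equation}
Thus the excitation sends $f=\xi^n$ to $2^{1-n}\xi^n$ plus terms of lower
degree, while the inhibition changes only the constant term. This accounts for
all the eigenvalues.

\subsection*{The External Stimulus}

A stimulus of strength $\alpha>0$ at position $z_0$ is modeled by
\begin{equation}
I(x,t)=\alpha\tU(x|z_0)+\sigma\eta(x,t),
\label{input}
\end{equation}
where $\eta$ is white noise in space and time. Let $s=z_0-z$ be the lag of the
bump. The components $I_n=\ip{I}{v_n}$ are (see Appendix~A)
\begin{equation}
I_n=\frac{\alpha C}{\sqrt{n!}}\left(\frac{s}{2a}\right)^ne^{-s^2/8a^2}
+\sigma\eta_n.
\label{In}
\end{equation}
The $\eta_n=\ip{\eta}{v_n}$, understood in the It\^o sense, are independent
standard white noises because the $v_n$ are orthonormal.

\section{Tracking Dynamics in the One-Mode Model}

The approximation that FWW use for weak inputs sets $U=\tU(\cdot|z(t))$ and
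keeps only the $v_1$ component of Eq.~\eqref{dyn}. We call it the one-mode
model. Since $\cN(\tU)=\tU$, it reads $\tau C\dot z/2a=I_1$. By
Eq.~\eqref{In},
\begin{equation}
\dot z=g(s)+\sqrt{2D}\,\eta_1,\qquad
g(s)=\frac{\alpha s}{\tau}e^{-s^2/8a^2},\qquad
D=\frac{2a^2\sigma^2}{\tau^2C^2}.
\label{onemode}
\end{equation}

\begin{theorem}[One-mode tracking]\label{th:track}
Consider Eq.~\eqref{onemode} with $\sigma=0$, and let
$g_{\max}=2\alpha a/(\tau\sqrt e)$.
\begin{enumerate}
\item[(i)] Let $z_0=vt$. If $v>g_{\max}$, then $s\to\infty$. If
$0<v<g_{\max}$, then $g(s)=v$ has two roots $s_1<2a<s_2$. In that case
$s\to s_1$ when $s(0)<s_2$, and $s\to\infty$ when $s(0)>s_2$.
\item[(ii)] Let $z_0$ be constant, $z(0)=0$ and $0<\theta<|z_0|$. The time $T$
at which $|s|$ reaches $\theta$ satisfies
\[
\frac\tau\alpha\ln\frac{|z_0|}\theta\;\le\;T\;\le\;
e^{z_0^2/8a^2}\,\frac\tau\alpha\ln\frac{|z_0|}\theta .
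\]
\end{enumerate}
\end{theorem}

\subsection{The Maximum Trackable Speed}

For part (i), the lag obeys $\dot s=v-g(s)$. The function $g$ is odd. It rises
from $0$ to $g_{\max}$ on $[0,2a]$ and then decreases to $0$. If $v>g_{\max}$,
then $\dot s\ge v-g_{\max}>0$. If $0<v<g_{\max}$, then $\dot s$ is negative on
$(s_1,s_2)$ and positive outside $[s_1,s_2]$. This proves (i).

\subsection{The Reaction Time}

For part (ii), $\dot s=-g(s)$, and separation of variables gives
\[
T=\frac\tau\alpha\int_\theta^{|z_0|}e^{s^2/8a^2}\,\frac{ds}{s}.
\]
The exponential lies between $1$ and $e^{z_0^2/8a^2}$, which proves (ii). For
$|z_0|\ll a$ this is the logarithmic law of FWW.

\section{Tracking Dynamics: All Motion Modes}

\subsection{The Master Equations}

Following FWW, we now allow a general distortion and linearize the recurrent
input about the moving bump:
\begin{equation}
U=\tU(\cdot|z(t))+u,\qquad u=\sum_{n\ge0}a_n(t)\,v_n(\cdot|z(t)),\qquad
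\tau\partial_tU=I+(F-1)u.
\label{lin}
\end{equation}
Here $F$ is taken at $z(t)$, and $z(t)$ is the center of mass of $U$. For this
to make sense, we work in the space $X$ with norm
$\|U\|+\int(1+|x|)|U|\,dx$. We use the conventions $0!!=(-1)!!=1$ and
$a_{-1}=0$.

\begin{theorem}[Master equations]\label{th:master}
Let $I(\cdot,t)\in X$ be any input. Let $U$ solve Eq.~\eqref{lin}, be
continuously differentiable in $t$ with values in $X$, and have
$\int U\,dx\ne0$. Then, for all $n\ge0$,
\begin{equation}
\begin{split}
\left(\frac d{dt}+\frac{1-\lambda_n}\tau\right)a_n
={}&\frac{I_n}\tau
-\left[C\delta_{n1}+\sqrt n\,a_{n-1}-\sqrt{n+1}\,a_{n+1}\right]\frac{\dot z}{2a}\\
&+\frac1\tau\sum_{r\ge1}\sqrt{\frac{(n+2r)!}{n!}}\,
\frac{(-1)^r}{2^{n+3r-1}\,r!}\,a_{n+2r}.
\end{split}
\label{modeeq}
\end{equation}
If the expansions of $U$ and $I$ in the $v_n$ converge in $X$, then also
$\sum_{n\ \rm odd}\sqrt{n!!/(n-1)!!}\;a_n=0$ and
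\begin{equation}
\dot z=\frac{2a}\tau\;
\frac{a_1+\sum_{n\ \rm odd}\sqrt{n!!/(n-1)!!}\;I_n}
{C+\sum_{n\ \rm even}\sqrt{(n-1)!!/n!!}\;a_n}.
\label{velocity}
\end{equation}
\end{theorem}

The proof is in Appendix~C. The convergence hypothesis permits termwise
integration, which FWW use implicitly. It holds for finite expansions and for
all Schwartz functions, whose Hermite series converge in the Schwartz topology
\citep[Appendix to Section~V.3]{Reed80}. Without it the velocity equation
still holds in the integral form \eqref{velint}.

The perturbative schemes of FWW are truncations of these equations, into which
the components \eqref{In} are inserted. For example, keep only $a_0$, $I_0$ and
$I_1$, and set $\sigma=0$. The relative height $R=1+a_0/C$ then obeys
\[
\tau\dot R=-\mu(R-1)+\alpha e^{-s^2/8a^2},\qquad \dot z=g(s)/R,
\]
which is their $n=0$ perturbation.

\subsection{The Weak Input Limit of the Nonlinear Network}

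The terms of Eq.~\eqref{velocity} that the one-mode model discards include
some of the same order in $\alpha$ as $I_1$. They therefore affect the limit
$\alpha\to0$, which is as follows (see Appendix~D).

\begin{theorem}[Weak input limit]\label{th:weak}
Fix the network parameters and $b\ge0$. There are $\alpha_0,L>0$ with the
following property. Let $U$ solve Eq.~\eqref{dyn} with input \eqref{input},
where $0<\alpha<\alpha_0$, $\sigma=0$ and $z_0(t)$ is continuous. Suppose that
$U(\cdot,0)=(1+\epsilon)\tU(\cdot|0)$ with $|\epsilon|\le b\alpha$. Then there
is a $C^1$ position $\zeta(t)$, with $\zeta(0)=0$, such that for all $t\ge0$
\[
\|U-\tU(\cdot|\zeta)\|\le L\alpha,\qquad
|\dot\zeta-h(z_0-\zeta)|\le L\alpha^2,\qquad
\text{where }h(s)=\frac{\alpha s}\tau e^{-s^2/6a^2}.
\]
\end{theorem}

The function $h$ attains its maximum at $s=\sqrt3a$, with value
\[
h_{\max}=\frac{\sqrt3\,\alpha a}{\tau\sqrt e}=\frac{\sqrt3}{2}\,g_{\max}.
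\]
Take $z_0=vt$ and $s=z_0-\zeta$, so that $|\dot s-v+h(s)|\le L\alpha^2$. If
$v>h_{\max}+L\alpha^2$, the lag diverges. If $0\le v<h_{\max}-L\alpha^2$, then
$\dot s$ points inward at $s=\pm\sqrt3a$, and the lag stays between these
values. In this setting, the maximum trackable speed of the network itself is
therefore $h_{\max}+O(\alpha^2)$. The functions $g$ and $h$ have the same slope
at $0$, so they give the same logarithmic law for small jumps.

\section{Dynamics of the Two-Dimensional Network}

In the plane, Eq.~\eqref{dyn} is used with
$J(\vx)=Ae^{-|\vx|^2/2a^2}/(2\pi a^2)$. The bump is
$\tU(\vx|\vz)=U_0e^{-|\vx-\vz|^2/4a^2}$, and the constants become
\[
k_c=\frac{A^2\rho}{32\pi a^2},\qquad
U_0=\frac{(1+\mu)A}{8\pi a^2k},\qquad C=\sqrt{2\pi}\,aU_0 .
\]
Put $v_{m,n}=v_m(x_1|z_1)v_n(x_2|z_2)$ and
$w_{m,n}=w_m(x_1|z_1)w_n(x_2|z_2)$. The same proof gives the next result (see
Appendix~E).

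\begin{theorem}[Two dimensions]\label{th:2d}
For $0<k<k_c$ the bumps are stationary when $I=0$. The nonzero spectrum of
$F$, with algebraic multiplicity, is
\[
\lambda_{0,0}=1-\mu,\qquad \lambda_{m,n}=2^{1-m-n}\quad(m+n\ge1).
\]
A corresponding eigenfunction is $w_{m,n}$ if $m=n=0$ or if an index is odd,
and is
$(\lambda_{0,0}-\lambda_{m,n})w_{m,n}+(1+\mu)\ip{w_{m,n}}{v_{0,0}}v_{0,0}$
otherwise. Solutions of $\tau\partial_tu=(F-1)u$ converge exponentially to a
combination of the shifts $v_{1,0}$ and $v_{0,1}$. Setting $U=\tU(\cdot|\vz(t))$
and projecting on these shifts gives, for the input \eqref{input},
\[
\dot\vz=\frac\alpha\tau(\vz_0-\vz)\,e^{-|\vz_0-\vz|^2/8a^2}
+\sqrt{2D}\,(\eta_{1,0},\eta_{0,1}),\qquad
D=\frac{\sigma^2}{\pi U_0^2\tau^2}.
\]
\end{theorem}

The arXiv text of FWW gives $\lambda_{m,n}=\lambda_m\lambda_n$ for $m,n\ge1$,
which is too large by a factor of two. For example, Eq.~\eqref{key} sends
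$\xi_1\xi_2$ to $\xi_1\xi_2/2$, so this mode decays. The values above agree
with the diagonal of the matrix in \citet{Fung09}, although the product rule is
repeated there. Theorem~\ref{th:2d} also uses products of the $w_n$ where FWW
use products of the $u_n^R$, and it corrects the sign of the drift.

\section{Discussion and Conclusions}

Two properties of convolution replace the calculations with individual Hermite
functions. Relative to the bump, Gaussian convolution is an average at half
the argument, and this gives the modes. Convolution with an even kernel
multiplies the first moment by the mass of the kernel, and this gives the
velocity. The second property explains why the double series of FWW collapses
to the single coefficient $a_1$.

Theorems~\ref{th:track} and~\ref{th:master} are exact statements about the
reduced models in which FWW derive them. We do not prove error bounds for the
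finite truncations, whose accuracy FWW assess by simulation. For the nonlinear
network, Theorem~\ref{th:weak} confirms that there is a maximum speed
proportional to $\alpha a/\tau$ for weak noise-free stimuli, with the constant
$\sqrt{3/e}$ in place of $2/\sqrt e$.

\section*{Appendix A: The Generating Function}

The defining identity $\sum_nH_n(y)t^n/n!=e^{2yt-t^2}$ gives, for real $p$,
\begin{equation}
G_p:=\sum_{n\ge0}\frac{p^n}{\sqrt{n!}}\,v_n(x|z)
=v_0(x|z)\,e^{p\xi-p^2/2}
=e^{p^2/2}\,v_0(x|z+2ap).
\label{gen}
\end{equation}
So $G_p$ is a multiple of a displaced bump. Comparing coefficients of $p^n$
means differentiating at $p=0$, which Gaussian decay allows under all the
integrals below.

Taking $p=s/2a$ gives $\tU(\cdot|z+s)=Ce^{-p^2/2}G_p$, which proves
Eq.~\eqref{In}. Also $2a\,\partial_zG_p=(\xi-2p)G_p=(\partial_p-p)G_p$, that is,
\begin{equation}
2a\,\partial_zv_n=\sqrt{n+1}\,v_{n+1}-\sqrt n\,v_{n-1}.
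\label{ladder}
\end{equation}

\section*{Appendix B: The Interaction Operator $F$}

\subsection*{B.1 The Gaussian Average}

Since $k/k_c=1-\mu^2$, the definitions of $U_0$ and $C$ give
\begin{equation}
(1-\mu)\rho AU_0=2\sqrt2,\qquad k\rho C^2=\frac{1+\mu}{1-\mu}.
\label{const}
\end{equation}
With $u$ regarded as a function of $\xi$, the operator $K$ defined in
Eq.~\eqref{split} is therefore
\begin{equation}
(Ku)(\xi)=\frac2{\sqrt\pi}\int e^{-(\xi-y)^2/2}\,e^{-y^2/4}\,u(y)\,dy.
\label{kernel}
\end{equation}
Insert $u(y)=e^{-y^2/4}f(y)$ and complete the square:
\[
\frac{(\xi-y)^2}2+\frac{y^2}2=\frac{\xi^2}4+\Big(y-\frac\xi2\Big)^2 .
\]
As $\pi^{-1/2}e^{-(y-\xi/2)^2}$ is the density of $\xi/2+Y/\sqrt2$, this proves
Eq.~\eqref{key}.

By Eq.~\eqref{const}, the denominator of $\cN(\tU)$ is $2/(1-\mu)$. Hence
$\cN(\tU)=\frac12K\tU=\tU$, by Eq.~\eqref{key} with $f$ constant. The map $\cN$
is smooth on $L^2$, because $\|J*(uw)\|\le\|J\|\|u\|\|w\|$. The quotient rule
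gives $Fu=Ku-(1-\mu)k\rho\ip{\tU}{u}\tU$, which is Eq.~\eqref{split}.

\subsection*{B.2 The Matrix and the Eigenfunctions}

Take $f=e^{p\xi-p^2/2}$ in Eq.~\eqref{key}. Since $\mathbb Ee^{cY}=e^{c^2/2}$,
\begin{equation}
KG_p=2v_0\,e^{p\xi/2-p^2/4}=2e^{-p^2/8}\,G_{p/2}.
\label{KG}
\end{equation}
The right side is the sum of the terms
$2\,(-1/8)^r\,2^{-m}p^{m+2r}v_m/(r!\sqrt{m!})$. The nonzero elements of $K$ are
thus given by the expression in Eq.~\eqref{matrix}, with $K_{00}=2$. The
inhibition subtracts $1+\mu$ from this one element. This proves part (i) of
Theorem~\ref{th:modes}.

The functions $w_n$ are generated by
$W_p=e^{p^2/6}G_p=\sum_np^nw_n/\sqrt{n!}$. Because $\frac16-\frac18=\frac1{24}$,
Eq.~\eqref{KG} becomes $KW_p=2W_{p/2}$. Hence
\[
Fw_n=2^{1-n}w_n-(1+\mu)\ip{w_n}{v_0}v_0 .
\]
The overlap $\ip{w_n}{v_0}$ is zero for odd $n$ and positive for even $n$.
Together with $Fv_0=\lambda_0v_0$, this gives $Fu_n^R=\lambda_nu_n^R$ and
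$u_n^R\neq0$, proving (iii). If $\lambda_0=\lambda_n$ for an even $n\ge2$, then
$u_n^R$ is a multiple of $v_0$ and $w_n$ is a generalized eigenfunction.

\subsection*{B.3 The Spectrum}

It remains to exclude further spectrum. The kernel in Eq.~\eqref{kernel} is
square integrable, so $F$ is compact. We use the Riesz--Schauder theorem
\citep[Section~III.6]{Kato76}. It states that each nonzero spectral point of a
compact operator is an isolated eigenvalue, of the same finite algebraic
multiplicity for the operator and its transpose. Moreover, its generalized
eigenspace has a closed invariant complement that carries the rest of the
spectrum.

Suppose that $(F^T-\lambda)^j\phi=0$ with $\phi\ne0$, and let $\phi_n$ be the
first nonzero coordinate of $\phi$. Since $F^T$ is lower triangular,
$(\lambda_n-\lambda)^j\phi_n=0$, so $\lambda_n=\lambda$. A generalized
eigenvector is therefore determined by its coordinates at the indices with
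$\lambda_n=\lambda$, and the multiplicity of $\lambda$ is at most the number of
these indices. It is at least that number, because $F$ is triangular on each
invariant space ${\rm span}(v_0,\ldots,v_N)$. This proves (ii).

In particular, $1$ is a simple eigenvalue with eigenfunction $v_1$. On the
invariant complement, $e^{F-1}$ has spectral radius $e^{-\min(\mu,1/2)}$. The
spectral radius formula now gives (iv). \qed

\section*{Appendix C: The Master Equations}

\subsection*{C.1 The Mode Equation}

Differentiate $\ip{U}{v_n}=C\delta_{n0}+a_n$ in time. By Eq.~\eqref{ladder},
\[
\dot a_n=\ip{\partial_tU}{v_n}
+\frac{\dot z}{2a}\left[\sqrt{n+1}\,a_{n+1}-\sqrt n\,a_{n-1}-C\delta_{n1}\right].
\]
By Eq.~\eqref{lin} and the boundedness of $F$,
$\tau\ip{\partial_tU}{v_n}=I_n-a_n+\sum_mF_{nm}a_m$. Inserting the matrix
elements gives Eq.~\eqref{modeeq}. This step holds for any $C^1$ choice of
$z(t)$.

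\subsection*{C.2 The Bump Velocity}

Let $M=\int v_0\,dx=\sqrt2\,C/U_0$. The center of mass satisfies
$\int(x-z)U\,dx=0$, and hence $\int(x-z)u\,dx=0$. Differentiating the first
relation and using Eq.~\eqref{lin}, we get
\[
\tau\dot z\int U\,dx=\int(x-z)I\,dx+\int(x-z)Fu\,dx.
\]
The inhibitory part of $Fu$ is even about $z$ and does not contribute. The
kernel $J$ is even and has mass $A$, so convolution with it multiplies first
moments by $A$. Since $(x-z)\tU=aCv_1$, Eq.~\eqref{const} gives
\[
\int(x-z)Fu\,dx=(1-\mu)\rho A\int(x-z)\tU u\,dx=2aMa_1 .
\]
Therefore
\begin{equation}
\tau\dot z\int U\,dx=\int(x-z)I\,dx+2aMa_1 .
\label{velint}
\end{equation}

To write this in coordinates, note from the last form in Eq.~\eqref{gen} that
$G_p$ has mass $Me^{p^2/2}$ and first moment $2apMe^{p^2/2}$ about $z$. Using
$e^{p^2/2}=\sum_{n\ \rm even}p^n/n!!$ and $n!=n!!\,(n-1)!!$, we read off
\[
\int v_n\,dx=M\sqrt{\frac{(n-1)!!}{n!!}}\quad(n\text{ even}),\qquad
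\int(x-z)v_n\,dx=2aM\sqrt{\frac{n!!}{(n-1)!!}}\quad(n\text{ odd}).
\]
The integrals of the other parity vanish. Termwise integration turns
$\int(x-z)u\,dx=0$ into the constraint of Theorem~\ref{th:master}, and
Eq.~\eqref{velint} into Eq.~\eqref{velocity}. \qed

\section*{Appendix D: The Nonlinear Network under Weak Input}

We prove Theorem~\ref{th:weak}. The map $\cN$ is smooth and globally Lipschitz
on $L^2$, since the quotient rule shows that its derivative is bounded. So $U$
exists for all $t\ge0$. Implied constants below depend only on $b$ and the
network parameters.

\subsection*{D.1 The Size of the Distortion}

Write $U=\tU(\cdot|z)+u$ as before, but now fix $z(t)$ by $a_1=\ip{U}{v_1}=0$
and $z(0)=0$. We have $2a\,\partial_z\ip{U}{v_1}=-(C+a_0-\sqrt2a_2)$. For small
$\alpha$, the implicit function theorem thus provides a $C^1$ function $z$ on a
maximal interval $[0,t_1)$ on which $\|u\|<\sqrt\alpha$. On this interval,
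Taylor's theorem gives
\[
\tau\partial_tU=\hat I+(F-1)u,\qquad \|\hat I-I\|=O(\|u\|^2),\qquad
\|\hat I\|=O(\alpha).
\]

Let $q=U-(C+a_0)v_0=\sum_{n\ge2}a_nv_n$. The square of the kernel in
Eq.~\eqref{kernel} has integral $4\sqrt2$, while $K_{00}=2$ and $K_{11}=1$.
Hence $\sum_{m,n\ge2}F_{mn}^2\le4\sqrt2-5<0.81$, and so
$\ip{q}{Fq}\le0.9\|q\|^2$. Both $\partial_t[(C+a_0)v_0]$ and $Fv_0$ lie in
${\rm span}(v_0,v_1)$, which is orthogonal to $q$. It follows that
\[
\frac\tau2\frac{d}{dt}\|q\|^2=\ip{q}{\hat I+(F-1)q}
\le\|\hat I\|\,\|q\|-0.1\|q\|^2 .
\]
Since $q(0)=0$, we obtain $\|q\|=O(\alpha)$. The cases $n=0$ and $n=1$ of
Appendix~C.1, with $\hat I$ as the input, read
\[
\tau\dot a_0=-\mu a_0+\ip{\hat I+Fq}{v_0},\qquad
\frac{\tau\dot z}{2a}\,(C+a_0-\sqrt2a_2)=\ip{\hat I+Fq}{v_1}.
\]
As $a_0(0)=\epsilon C$, these give $a_0=O(\alpha)$ and $\dot z=O(\alpha)$. Thus
$\|u\|=O(\alpha)$, uniformly in $t_1$. If $t_1$ were finite, $z$ would have a
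limit there with $\|u\|<\sqrt\alpha$ for small $\alpha$, and the interval could
be extended. Hence $t_1=\infty$.

\subsection*{D.2 The Drift}

Let $\ell$ be the multiple of $\tU v_1$ with $\ip{\partial_z\tU}{\ell}=1$. The
inhibitory term vanishes on functions that are odd about $z$, so
Eq.~\eqref{split} gives $F^T(\tU v_1)=\tU\,Kv_1=\tU v_1$. Thus
$\ip{(F-1)u}{\ell}=0$.

Define $\zeta=z+\ip{u}{\ell}$. Then $\zeta(0)=0$ and $\zeta-z=O(\alpha)$, which
gives the first estimate of the theorem. Moreover,
\[
\dot\zeta=\ip{\partial_tU}{\ell}+\dot z\,\ip{u}{\partial_z\ell}
=\frac\alpha\tau\ip{\tU(\cdot|z_0)}{\ell}+O(\alpha^2).
\]
Now $\ell$ is proportional to $\xi e^{-\xi^2/2}$, and
\[
\frac{\xi^2}2+\frac{(\xi-s/a)^2}4
=\frac34\Big(\xi-\frac s{3a}\Big)^2+\frac{s^2}{6a^2}.
\]
So $\ip{\tU(\cdot|z+s)}{\ell}$ is a constant times $se^{-s^2/6a^2}$. The
constant is $1$, since the normalization of $\ell$ fixes the slope at $s=0$.
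Hence $\dot\zeta=h(z_0-z)+O(\alpha^2)$. Finally $h'=O(\alpha)$, so replacing
$z$ by $\zeta$ costs $O(\alpha^2)$. \qed

\section*{Appendix E: The Two-Dimensional Network}

The constants of Section~5 satisfy $(1-\mu)\rho AU_0=4$ and
$k\rho C^2=(1+\mu)/(1-\mu)$. The prefactor in Eq.~\eqref{kernel} becomes
$2/\pi$, and the square is completed in each coordinate. Stationarity and
Eqs.~\eqref{split}, \eqref{key} and~\eqref{KG} therefore hold unchanged, with
$\xi,Y,p\in\mathbb R^2$.

By Eq.~\eqref{KG}, $F$ is triangular when the $v_{m,n}$ are ordered by $m+n$,
with diagonal $\lambda_{m,n}$. The identity $KW_p=2W_{p/2}$ gives
$Kw_{m,n}=2^{1-m-n}w_{m,n}$. Appendices~B.2 and~B.3 now apply, except that the
eigenvalue $1$ has multiplicity two, with eigenfunctions $v_{1,0}$ and
$v_{0,1}$. The projected dynamics is
$\tau C\dot\vz/2a=(I_{1,0},I_{0,1})$. Eq.~\eqref{gen} with
$p=(\vz_0-\vz)/2a$ evaluates its right side, and $D=2a^2\sigma^2/(\tau C)^2$ as
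before. This proves Theorem~\ref{th:2d}. \qed

\end{document}
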